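# Strong approximation of kernel regression estimates for locally stationary time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vogt (2012) obtained a uniform convergence rate for the Nadaraya–Watson estimate of a time-varying regression function with locally stationary, strongly mixing data. We strengthen this rate to a coupling. The whole error surface is approximated in the supremum norm by an explicit moving average of Gaussian white noise, and one white noise serves all bandwidths in a polynomial range. The result holds in every dimension under polynomial strong mixing and finitely many moments. We find the necessary and sufficient bandwidth condition for the remainder to be negligible relative to the uniform stochastic rate. We also reduce the nonstationarity bias by a factor of the bandwidth. The main tool is a Gaussian coupling for strongly mixing vectors whose error depends on the dimension only logarithmically.

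## 1. Introduction

Long records seldom follow one fixed law, although short stretches of them often nearly do. The locally stationary processes of Dahlhaus [5] formalize this observation. Vogt [19] brought the idea to nonparametric regression through the model

$$Y_{t,T}=m\Big(\frac tT,X_{t,T}\Big)+\varepsilon_{t,T},\qquad E[\varepsilon_{t,T}\mid X_{t,T}]=0,\qquad t=1,\dots,T,\tag{1}$$

with locally stationary regressors in $\mathbb R^d$. Suppose that the errors have $s>2$ moments and that the strong mixing coefficients are $O(k^{-\beta})$. His Theorem 4.2 states that the Nadaraya–Watson (NW) estimate with bandwidth $h$ satisfies

$$\sup|\hat m_h-m|=O_p\Big(\sqrt{\frac{\log T}{Th^{d+1}}}+\frac1{T^rh^d}+h^2\Big).\tag{2}$$

Here $r\in(0,1]$ measures the quality of the stationary approximation. The theorem requires $\beta>(2+s(d+2))/(s-2)$, $T^rh^{d+r}\to\infty$ and

$$\frac{\log T\,\log\log T}{T^\theta h^{d+1}}\to0,\qquad \theta=\frac{\beta(1-2/s)-2/s-d-2}{\beta+2-d}.\tag{3}$$

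Restrictions of this type also appear in Hansen [10] and Kristensen [11].

Later work on model (1) has often used physical dependence in place of mixing. In that framework, Zhang and Wu [20] derive uniform rates for kernel estimates, and Ding and Zhou [7] construct simultaneous confidence regions from sieve estimates. Liu and Wu [12] prove Gumbel limits for stationary series. Under strong mixing, Chang, Chen and Wu [4] approximate the probabilities of high-dimensional rectangles.

A coupling gives more than a rate or a law for the maximum, because it approximates all Lipschitz functionals of the estimate at once. For independent data, couplings of kernel estimates are provided by Rio [15] and Cattaneo and Yu [3]. Neumann [13] treats density estimates under exponential absolute regularity. The closest result we know under strong mixing is that of Cattaneo, Masini and Underwood [1]; see also [2]. Their coupling of local polynomial estimates concerns stationary, geometrically mixing data with martingale difference errors and requires $Th^{3d}\to\infty$.

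We prove a coupling under polynomial strong mixing, with no martingale assumption. Put

$$q=\frac{s(\beta+1)}{s+\beta}.$$

For a single bandwidth, our main result says that, uniformly in $z=(u,x)$,

$$\hat m_h(z)-m(z)=b_h(z)+\frac{\sigma(z)\,\mathbb G_h(z)}{\sqrt{f(z)Th^{d+1}}}+O_p\Big(\frac{T^{1/q}}{Th^{d+1}}+\frac{\omega_T^{1/6}\sqrt{\log T}+T^{-c}}{\sqrt{Th^{d+1}}}\Big).\tag{4}$$

Here $b_h$ is a deterministic bias, $\mathbb G_h$ is kernel-smoothed white noise, $\sigma^2$ is the conditional error variance, $f$ is the local design density and $\omega_T=T^{-r}h^{-d-r}$. The remainder is of smaller order than the first term of (2), for all models under consideration, if and only if

$$T^{1-2/q}h^{d+1}\log T\to\infty.\tag{5}$$

The exponent $1-2/q$ does not depend on $d$ and is strictly larger than $\theta$.

Section 2 recalls local stationarity, and Section 3 states the abstract coupling. Section 4 derives (4) uniformly in the bandwidth, together with the exact constant in (2), confidence bands for data-driven bandwidths and lower bounds. The proofs are in the Appendices.

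## 2. Local stationarity

We use the definition of [19].

**Definition 2.1.** An array $\{X_{t,T}\}$ is locally stationary with exponent $\rho>0$ if to every $u\in[0,1]$ there corresponds a strictly stationary process $\{X_t(u)\}$, with marginal density $f(u,\cdot)$, such that

$$\|X_{t,T}-X_t(u)\|\le\Big(\Big|\frac tT-u\Big|+\frac1T\Big)U_{t,T}(u)\quad\text{a.s.},\qquad \sup_{t,T,u}E\,U_{t,T}(u)^\rho<\infty .$$

Let $r=\min\{\rho,1\}$. Since $\min\{1,y\}\le y^r$ for $y\geq 0$, the definition gives

$$E\min\{1,\|X_{t,T}-X_t(t/T)\|/\delta\}\le C(T\delta)^{-r},\qquad\delta>0.\tag{6}$$

This is the only consequence we need.

## 3. A Gaussian coupling for strongly mixing vectors

For $\sigma$-fields $\mathcal A$ and $\mathcal A'$, let $\alpha(\mathcal A,\mathcal A')$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over $A\in\mathcal A$ and $A'\in\mathcal A'$. Vectors carry the Euclidean norm and matrices the operator norm. All couplings are constructed on an enlargement of the probability space.

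**Theorem 3.1.** *Let $\xi_1,\dots,\xi_n$ be centered random vectors in $\mathbb R^p$ such that $\|\xi_i\|\le\tau$ and $\alpha(\sigma(\xi_1,\dots,\xi_{i-1}),\sigma(\xi_i))\le\alpha$ for all $i$. Suppose that $\Sigma=\sum_i\operatorname{Cov}(\xi_i)$ satisfies $\|\Sigma\|\le1$, and let $\max\{1,\log n\}\le\lambda\le1/\tau$. Then there is $G\sim N(0,\Sigma)$ such that, for every finite set $\mathcal V$ of unit vectors,*

$$P\Big(\max_{v\in\mathcal V}\Big|\Big\langle v,\sum_i\xi_i-G\Big\rangle\Big|>12\lambda\sqrt\tau\Big)\le30n\alpha+(2n+2p+4|\mathcal V|)e^{-\lambda}.$$

The mixing term carries no factor depending on $p$, and the trace of $\Sigma$ does not appear. Both features matter below, where the dimension and the trace grow polynomially in $T$.

The proof never replaces the summands by independent ones. The Hilbert space covariance inequality of Dehling and Philipp [6] shows that the sum is nearly a martingale with nearly deterministic conditional covariance. We embed it in a continuous martingale, as Eldan, Mikulincer and Zhai [9] do for independent sums, and control the bracket by the inequality of Tropp [18]. We then complete the bracket to a deterministic matrix, a device found in Eldan and Lehec [8].

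## 4. Kernel estimation

### 4.1. Estimation procedure

Write $D=d+1$, $z=(u,x)$ and $Z_t=(t/T,X_{t,T})$. For a univariate kernel $K$, let $\mathbf K(v)=\prod_{i=0}^dK(v^i)$ and $K_t(z,h)=\mathbf K((z-Z_t)/h)$. The NW estimate and the associated density estimate are

$$\hat m_h(z)=\frac{\sum_tK_t(z,h)Y_{t,T}}{\sum_tK_t(z,h)},\qquad \hat f_h(z)=\frac1{Th^D}\sum_tK_t(z,h).$$

A vanishing denominator counts as an infinite error. As in [20], we center at a ratio of expectations, so the bias is

$$b_h(z)=\frac{\sum_tE[K_t(z,h)(m(Z_t)-m(z))]}{\sum_tEK_t(z,h)}.$$

Given a standard Gaussian white noise $\mathbb W$ on $\mathbb R^D$, scalar or vector valued, put

$$\mathbb G_h(z)=h^{-D/2}\int\mathbf K\Big(\frac{z-y}h\Big)\mathbb W(dy).$$

We take the version that is continuous in $(z,h)$. The white noises below may depend on $T$, but not on $z$ or $h$.

### 4.2. Assumptions

Fix a compact set $S\subset\mathbb R^d$.

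- **(C1)** $\{X_{t,T}\}$ is locally stationary with exponent $\rho$.
- **(C2)** $f$ is continuously differentiable on $[0,1]\times\mathbb R^d$.
- **(C3)** $m$ is twice continuously differentiable, and $f>0$ on $[0,1]\times S$.
- **(C4)** $K$ is symmetric and Lipschitz, vanishes outside $[-C_1,C_1]$ and integrates to one.

The next conditions concern an array $W_t=W_{t,T}$ with values in $\mathbb R^k$. The sets $A,A',Q$ range over Borel subsets of an arbitrary compact set, on which $C$ may depend, and $|A|$ is Lebesgue measure. All bounds are uniform in the time indices and in $T$.

- **(K1)** $E[(1+\|W_t\|^s)1(X_{t,T}\in A)]\le C|A|$ for some $s>2$.
- **(K2)** The strong mixing coefficients of $\{X_{t,T},W_t\}$ satisfy $\alpha(l)\le Cl^{-\beta}$, where $(2s-2)/(s-2)<\beta<\infty$.
- **(K3)** For some $l^*$ and all $l\ge l^*$, $E[\|W_t\|\|W_{t+l}\|1(X_{t,T}\in A,X_{t+l,T}\in A')]\le C|A||A'|$.

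These follow from (K1)–(K3) of [19], and they imply $2<q<s$. Two further conditions serve only to identify the Gaussian field. Let $0<\nu\le1$.

- **(V1)** $E[W_tW_t^\top\mid X_{t,T}=x]=(\Xi\Xi^\top)(t/T,x)$ for a $k\times k$ matrix function $\Xi$ that is locally Hölder of order $\nu$.
- **(V2)** If $0<|t-t'|<l^*$ and $Q$ is a cube of side $\delta$, then $P(X_{t,T}\in Q,X_{t',T}\in A)\le C\delta^\nu|A|$.

For $W_t=\varepsilon_{t,T}$ we write $\sigma$ for $\Xi$. Condition (V2) is void if $l^*=1$. It rules out repeated regressors, which (K3) permits and which can change the variance. It holds with $\nu=1$ for autoregressions with bounded transition densities, since two different lag vectors together contain at least $d+1$ distinct observations.

The bandwidth ranges over an interval $[h_-,h_+]$ depending on $T$. Set

$$N=Th_-^D,\qquad \eta_T=\frac{T^{1/q}}{\sqrt N},\qquad\omega_T=\frac1{T^rh_-^{d+r}}.$$

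- **(H)** $h_+\le T^{-\gamma}$ for some $\gamma\in(0,1)$, $T^{1/q}=o(N)$ and $\omega_T\to0$.

Finally, let $I_h=[C_1h,1-C_1h]$ and $\mathcal I_T=\{(z,h):h_-\le h\le h_+,\ z\in I_h\times S\}$.

### 4.3. Strong approximation of kernel averages

Consider the standardized averages

$$\Psi_h(z)=\frac1{\sqrt{Th^D}}\sum_{t=1}^T\big(K_t(z,h)W_t-E[K_t(z,h)W_t]\big).$$

**Theorem 4.1.** *Assume (C4), (K1)–(K3) and (H).*

*(i) We have $\sup_{\mathcal I_T}\|\Psi_h(z)\|=O_p(\sqrt{\log T}+\eta_T)$.*

*(ii) If (C1), (C2), (V1) and (V2) also hold, there are $c>0$ and a $k$-dimensional white noise such that*

$$\sup_{\mathcal I_T}\big\|\Psi_h(z)-\sqrt{f(z)}\,\Xi(z)\mathbb G_h(z)\big\|=O_p(\delta_T),\qquad \delta_T=\eta_T+\omega_T^{1/6}\sqrt{\log T}+T^{-c}.$$

For the proof, we regard block sums of the data as elements of a Sobolev space in which all the normalized kernels have bounded norm. In this space the covariance operator is bounded and almost all blocks are small, so Theorem 3.1 applies. The few large blocks produce the term $\eta_T$.

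### 4.4. Strong approximation of NW estimates

The following theorem is our main result.

**Theorem 4.2.** *Assume (C1)–(C4) and (H), and let (K1)–(K3) hold for $W_t=1$ and for $W_t=\varepsilon_{t,T}$.*

*(i) Uniformly on $\mathcal I_T$,*

$$\sqrt{Th^D}\,|\hat m_h-m-b_h|=O_p(\sqrt{\log T}+\eta_T),\qquad b_h=h^2B+o(h^2)+O\Big(\frac1{T^rh^{d+r-1}}\Big),$$

*where $B=\frac12\int v^2K(v)\,dv\,\sum_{i=0}^d(\partial_{ii}^2m+2\,\partial_im\,\partial_if/f)$.*

*(ii) If (V1) holds for $W_t=\varepsilon_{t,T}$ and (V2) is satisfied, there is a scalar white noise such that*

$$\sup_{(z,h)\in\mathcal I_T}\Big|\sqrt{Th^D}\big(\hat m_h(z)-m(z)-b_h(z)\big)-\frac{\sigma(z)}{\sqrt{f(z)}}\mathbb G_h(z)\Big|=O_p(\delta_T).$$

For $h_-=h_+=h$, part (ii) is (4), and part (i) gives

$$\sup_{I_h\times S}|\hat m_h-m|=O_p\Big(\sqrt{\frac{\log T}{Th^{d+1}}}+\frac{T^{1/q}}{Th^{d+1}}+\frac{h^{1-r}}{T^rh^{d}}+h^2\Big).\tag{7}$$

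This contains Theorem 4.2 of [19] without any additional assumption. Indeed, with $a=1-2/s$ and $\beta$ as required there,

$$\theta=a-\frac{3+a+d(1-a)}{\beta+2-d}<a-\frac{1+a}{\beta+1}=1-\frac2q .$$

So (3) forces $\eta_T$ to vanish at a polynomial rate, and the second term of (7) is negligible.

For the rate-optimal bandwidth $h\asymp(\log T/T)^{1/(d+5)}$, condition (5) reads $q\ge(d+5)/2$. If $d=1$ and $s=4$, this means $\beta\ge8$, whereas (3) needs $\beta>23$.

The nonstationarity bias in (7) is that of (2) multiplied by $h^{1-r}$, which is a gain whenever $r<1$. Two of the three nonstationarity terms in Vogt's proof already have this smaller order.

Because the approximation is uniform in $h$, the bandwidth may depend on the data and on $z$ in any way, provided it stays in $[h_-,h_+]$. Because it is a coupling, it carries over to every functional that is Lipschitz in the supremum norm. Examples are maxima over locations and scales, and the distance of the error surface from the time-invariant or the additive functions.

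### 4.5. The limit of the uniform error

Let $\kappa_0=\int K^2$, $\Lambda=\int K'^2/\kappa_0$ and $V=\kappa_0^D\sigma^2/f$. We estimate $V$ by $\hat V_h=\kappa_0^D\hat\sigma_h^2/\hat f_h$, where $\hat\sigma_h^2=\sum_tK_tY_{t,T}^2/\sum_tK_t-\hat m_h^2$. Put

$$a_h=\sqrt{2D\log(1/h)},\qquad c_h=a_h+a_h^{-1}\log\big(|S|\Lambda^{D/2}(2\pi)^{-(D+1)/2}a_h^{D-1}\big).$$

**Corollary 4.1.** *Let the assumptions of Theorem 4.2(ii) hold with $h_-=h_+=h$. Suppose that $S$ is a nondegenerate box and that $\sigma>0$.*

*(i) Under (5),*

$$\sup_{I_h\times S}|\hat m_h-m|=\max_{[0,1]\times S}\Big\{h^2|B|+a_h\sqrt{V/N}\Big\}+o_p\Big(h^2+\sqrt{\frac{\log T}N}\Big)+O(h\omega_T).$$

*(ii) Suppose that $\eta_T^2\log T$, $\omega_T\log^6T$ and $N(h^2+h\omega_T)^2\log T$ tend to zero. If a random bandwidth satisfies $\hat h/h=1+o_p(1/\log T)$, then for every real $y$,*

$$P\Big(|\hat m_{\hat h}-m|\le\Big(c_{\hat h}+\frac y{a_{\hat h}}\Big)\sqrt{\frac{\hat V_{\hat h}}{T\hat h^D}}\ \text{ on }I_{\hat h}\times S\Big)\to\exp(-2e^{-y}).$$

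### 4.6. Sharpness

**Theorem 4.3.** *Fix $d$, $\rho$, exponents $s,\beta$ as in (K1) and (K2), a kernel satisfying (C4), and a compact set $S$ with interior points. Let $h_-=h_+=h$ satisfy (H).*

*(i) Let $M>0$, and let $\mathcal T$ be an infinite set of sample sizes. There is a model satisfying the assumptions of Theorem 4.2(ii), with $m=0$, $\sigma=1$ and strictly stationary regressors with $N(0,I_d)$ marginals, such that*

$$\limsup_{T\in\mathcal T}P\Big(\sup_{I_h\times S}\sqrt N\,|\hat m_h|\ge M\min\{\eta_T,h^{-1/2}\}\Big)>0 .$$

*(ii) If $\rho\le1$, there is a model with independent observations that satisfies the same assumptions and has $\sup_{I_h\times S}|b_h|\ge ch\omega_T-Ch^2$ for large $T$.*

In part (i), $b_h=0$. The Gaussian term of Theorem 4.2(ii) is at most $C_0\sqrt{\log T}$ with probability tending to one, where $C_0$ does not depend on $M$. If (5) fails, then $\eta_T\ge c\sqrt{\log T}$ along some $\mathcal T$, and we may take $M$ large. Together with Theorem 4.2, this gives two equivalences for bandwidths satisfying (H):

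- The Gaussian approximation holds for all models with remainder $o_p(\sqrt{\log T/N})$ if and only if (5) holds.
- The bound $\sup|\hat m_h-m-b_h|=O_p(\sqrt{\log T/N})$ holds for all models if and only if $\liminf T^{1-2/q}h^{d+1}\log T>0$.

## 5. Concluding remarks

Under polynomial strong mixing, the NW estimate in model (1) behaves like a kernel smoother in Gaussian white noise, jointly in time, state and bandwidth. Condition (5) marks exactly where this description ceases to hold at the scale of the uniform error.

We have not determined the best remainder when $\eta_T$ is small. The exponents $c$ and $1/6$ in $\delta_T$ are not optimized, and neither are the logarithms in Corollary 4.1(ii). It also remains to extend the coupling to the smooth backfitting estimates of [19].

## Appendix A

This Appendix proves Theorem 3.1. From now on, $C$ and $c$ denote positive constants that may change between occurrences. We use the following transfer principle freely: a prescribed joint law with a given random element can be realized by means of an independent uniform variable.

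### Preliminaries

We need two published inequalities.

*Covariance inequality* ([6], Lemma 2.2). For bounded random elements $U,U'$ of a separable Hilbert space,

$$|E\langle U,U'\rangle-\langle EU,EU'\rangle|\le10\,\alpha(\sigma(U),\sigma(U'))\,\|U\|_\infty\|U'\|_\infty .$$

Taking for $U$ the unit vector in the direction of $E[U'\mid\mathcal F]-EU'$ gives

$$E\|E[U'\mid\mathcal F]-EU'\|\le10\,\alpha(\mathcal F,\sigma(U'))\|U'\|_\infty.\tag{8}$$

*Matrix Freedman inequality* ([18], Theorem 1.2, applied to both signs). For symmetric $p\times p$ martingale differences $H_i$ with $\|H_i\|\le b$,

$$P\Big(\Big\|\sum_iH_i\Big\|\ge x,\ \Big\|\sum_iE[H_i^2\mid\mathcal F_{i-1}]\Big\|\le v\Big)\le2p\exp\Big(-\frac{x^2/2}{v+bx/3}\Big).\tag{9}$$

### Proof of Theorem 3.1

**Conditional moments.** Let $\mu_i$ and $\Sigma_i$ be the conditional mean and covariance of $\xi_i$ given its predecessors. By (8), $E\|\mu_i\|\le10\alpha\tau$. Apply (8) also to $\xi_i\xi_i^\top$ in the Hilbert–Schmidt norm, and use $\|\mu_i\mu_i^\top\|\le\tau\|\mu_i\|$. This gives $E\|\Sigma_i-\operatorname{Cov}(\xi_i)\|\le20\alpha\tau^2$. By Markov's inequality, outside an event of probability at most $30n\alpha$,

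$$\Big\|\sum_i\mu_i\Big\|\le\tau,\qquad\Big\|\sum_i\Sigma_i-\Sigma\Big\|\le\tau^2.\tag{10}$$

**Embedding.** Let $(B_t)$ be a scalar Brownian motion with augmented filtration $(\mathcal F_t)$. Using regular conditional distributions, realize $\xi_i$ as a measurable function of $\xi_1,\dots,\xi_{i-1}$ and $B_i-B_{i-1}$. Set $M_0=0$ and

$$M_t=M_{i-1}+E[\xi_i\mid\mathcal F_t]-\mu_i,\qquad i-1\le t\le i.$$

This is a martingale in a Brownian filtration, so it has a continuous version. Moreover $M_n=\sum_i(\xi_i-\mu_i)$. Let $[M]$ be its matrix bracket and put $Q_i=[M]_i-[M]_{i-1}$. Then $Q_i\succeq0$ and $E[Q_i\mid\mathcal F_{i-1}]=\Sigma_i$.

**Concentration of the bracket.** For $i-1\le t\le i$ we have $E[\operatorname{tr}([M]_i-[M]_t)\mid\mathcal F_t]\le\tau^2$. Writing powers of $\operatorname{tr}Q_i$ as iterated integrals and conditioning successively, we obtain

$$E[(\operatorname{tr}Q_i)^j\mid\mathcal F_{i-1}]\le j!\,\tau^{2j},\qquad E[e^{\operatorname{tr}Q_i/(2\tau^2)}\mid\mathcal F_{i-1}]\le2.$$

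Let $b=4\lambda\tau^2$ and $Q_i'=Q_i1(\operatorname{tr}Q_i\le b)$. Then $P(Q_i'\ne Q_i\mid\mathcal F_{i-1})\le2e^{-2\lambda}$, and the Cauchy–Schwarz inequality gives

$$\|E[Q_i-Q_i'\mid\mathcal F_{i-1}]\|\le2\tau^2e^{-\lambda}\le2\tau^2/n.$$

The differences $H_i=Q_i'-E[Q_i'\mid\mathcal F_{i-1}]$ satisfy $\|H_i\|\le b$ and $E[H_i^2\mid\mathcal F_{i-1}]\preceq b\Sigma_i$. On (10), their predictable variation has norm at most $2b$. Apply (9) with $v=2b$ and $x=6\lambda\tau\le6$. The right-hand side is at most $2pe^{-\lambda}$. Hence there is an event $\Omega_0$, of probability at least $1-30n\alpha-2(n+p)e^{-\lambda}$, on which (10) holds and

$$\|[M]_n-\Sigma\|\le6\lambda\tau+3\tau^2\le9\lambda\tau=:\kappa.$$

**Completion.** Define the stopping time

$$\vartheta=n\wedge\inf\{t:[M]_t\not\preceq\Sigma+\kappa I\}.$$

By continuity, $R=\Sigma+\kappa I-[M]_\vartheta\succeq0$. Take $\zeta\sim N(0,I)$ independent of the Brownian motion and put $G'=M_\vartheta+R^{1/2}\zeta$. For each $v$, the process $\exp(\mathrm i\langle v,M_{t}\rangle+\frac12v^\top[M]_{t}v)$ stopped at $\vartheta$ is a bounded local martingale, so it has mean one. Therefore

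$$Ee^{\mathrm i\langle v,G'\rangle}=Ee^{\mathrm i\langle v,M_\vartheta\rangle-v^\top Rv/2}=e^{-v^\top(\Sigma+\kappa I)v/2}.$$

We can thus write $G'=G+\sqrt\kappa\,\zeta'$ with $G\sim N(0,\Sigma)$ and $\zeta'\sim N(0,I)$. On $\Omega_0$ we have $\vartheta=n$, $\|R\|\le2\kappa$ and

$$\sum_i\xi_i-G=\sum_i\mu_i-R^{1/2}\zeta+\sqrt\kappa\,\zeta'.$$

For a unit vector $v$, the Gaussian tail bound shows that the component in direction $v$ is at most

$$\tau+\sqrt{4\kappa\lambda}+\sqrt{2\kappa\lambda}\le12\lambda\sqrt\tau$$

in absolute value, except on a part of $\Omega_0$ of probability at most $4e^{-\lambda}$. A union bound completes the proof. ∎

The next lemma lets us change the covariance of $G$.

**Lemma A.1.** *Let $G\sim N(0,\Sigma)$ and let $\Sigma_0$ be another covariance matrix. There is $G_0\sim N(0,\Sigma_0)$ such that every $\langle v,G-G_0\rangle$ is a difference of two centered normal variables, each of variance at most $\|v\|\,\|(\Sigma-\Sigma_0)v\|$.*

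*Proof.* Let $\Delta_\pm$ be the positive and negative parts of $\Sigma-\Sigma_0$. Take $H_-\sim N(0,\Delta_-)$ independent of $G$. Since $\Sigma+\Delta_-=\Sigma_0+\Delta_+$, we can write $G+H_-=G_0+H_+$ with $H_+\sim N(0,\Delta_+)$. Finally, $\|\Delta_\pm v\|\le\|(\Sigma-\Sigma_0)v\|$. ∎

## Appendix B

Here we prove Theorems 4.1 and 4.2 and Corollary 4.1. Let $\ell=\log T$, and let $S'$ be a compact neighborhood of $S$. We replace $W_t$ by $W_t1(X_{t,T}\in S')$, which does not change $\Psi_h$ for large $T$. Then $E\|W_t\|^s\le C$ by (K1).

### Preliminaries

**Discretization.** On $\mathcal I_T$, the map $(z,h)\mapsto\Psi_h(z)$ has Lipschitz constant $O_p(T^C)$. Each Gaussian field used below is Hölder in $L^2$, with a fixed exponent and constant at most $T^C$. By Dudley's entropy bound, $\mathcal I_T$ therefore has a net of at most $T^C$ points such that passing to the net changes these processes by $O_p(1/T)$. In particular, such a Gaussian field with standard deviations at most $v$ has supremum $O_p(v\sqrt\ell+1/T)$. It suffices to prove Theorem 4.1 on the net.

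**The Hilbert space.** Let $\mathcal H$ be the mixed Sobolev space of functions $g:\mathbb R^D\to\mathbb R^k$ with norm

$$\|g\|_{\mathcal H}^2=h_-^{-D}\sum_{I\subseteq\{0,\dots,d\}}h_-^{2|I|}\int\|\partial_Ig\|^2,\qquad\partial_I=\prod_{i\in I}\partial_i .$$

Each coordinate space is a tensor product of copies of $H^1(\mathbb R)$. Its reproducing kernel is

$$\mathsf k(y,y')=2^{-D}e^{-\|y-y'\|_1/h_-}=2^{-D}\int e^{\mathrm i\langle\zeta,y-y'\rangle}\mu(d\zeta),\tag{11}$$

where $\mu$ is a product of Cauchy distributions. Let $e_1,\dots,e_k$ be the coordinate vectors, and let $\mathcal V$ consist of the functions

$$\chi=(h_-/h)^{D/2}\,\mathbf K((z-\cdot)/h)\,e_a,$$

with $(z,h)$ in the net and $1\le a\le k$. They satisfy $\|\chi\|_{\mathcal H}^2\le(\int K^2+\int K'^2)^D$. Their span $\mathcal E$ is a Euclidean space of dimension at most $T^C$.

Write $|g|_t^2=\int\|g(t/T,x)\|^2dx$. For a function $\varphi\in H^1(\mathbb R)$,

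$$\varphi(t/T)^2\le2T\int_{(t-1)/T}^{t/T}(\varphi^2+T^{-2}\varphi'^2).$$

Since $1/T\le h_-$, this gives

$$\sum_t|g|_t^2\le2N\|g\|_{\mathcal H}^2.\tag{12}$$

**Blocks.** Put

$$\epsilon=\frac\gamma{4q},\qquad L=\lceil T^{1/q}\rceil,\qquad L'=\lceil T^{1/q+\epsilon}\rceil,\qquad\tau=\eta_TT^{-\epsilon}.$$

Split $\{1,\dots,T\}$ into consecutive blocks $J_1,\dots,J_n$. Odd blocks have length $L'$ and even blocks have length $L$, except that the last block may be shorter. By (H), $Th_-\ge T^{1/q+\gamma}\ge L'$ for large $T$. So even blocks occupy at most a fraction $CT^{-\epsilon}$ of any interval of length at least $cTh_-$. Also,

$$n\alpha(L)\le CT^{1-(\beta+1)/q}=CT^{-\beta/s}.\tag{13}$$

Let $A_i$ be the orthogonal projection onto $\mathcal E$ of $N^{-1/2}\sum_{t\in J_i}(\mathsf k(Z_t,\cdot)W_t-E[\mathsf k(Z_t,\cdot)W_t])$. With $W_t(g)=g(Z_t)^\top W_t$, we have

$$\langle g,A_i\rangle=N^{-1/2}\sum_{t\in J_i}(W_t(g)-EW_t(g)),\qquad g\in\mathcal E.$$

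In particular, $\langle\chi,\sum_iA_i\rangle$ is the $a$th coordinate of $\Psi_h(z)$.

### Auxiliary results

**Lemma B.1.** *For $x\ge\tau$, $P(\|A_i\|>x)\le C(|J_i|/T)(\eta_T/x)^q$.*

*Proof.* We use the Fuk–Nagaev inequality of Rio ([16], Theorem 6.2 and its polynomial case). Let $U_1,\dots,U_j$ be centered real variables with bounded $s$th moments and mixing coefficients $O(l^{-\beta})$. Put $v=\sum_{t,t'}|\operatorname{Cov}(U_t,U_{t'})|$. Then, for every $b\ge1$ and $y>0$,

$$P\Big(\Big|\sum_tU_t\Big|>y\Big)\le C_b(v/y^2)^b+C_b\,jy^{-q}.$$

Apply this with $y=x\sqrt N$ to the real and imaginary parts of the coordinates of

$$\sqrt N\,a(\zeta):=\sum_{t\in J_i}\big(e^{\mathrm i\langle\zeta,Z_t\rangle}W_t-E[e^{\mathrm i\langle\zeta,Z_t\rangle}W_t]\big).$$

Davydov's inequality gives $v\le C|J_i|$, because $\beta(1-2/s)>1$. For $x\ge\tau/2$ we have $v/y^2\le CT^{3\epsilon-1/q}\le CT^{-1/(4q)}$. For a large fixed $b$, the first term is therefore dominated by the second. Uniformly in $\zeta$,

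$$P(\|a(\zeta)\|>x)\le C(|J_i|/T)(\eta_T/x)^q,\qquad x\ge\tau/2.$$

By (11), $\|A_i\|^2\le\int\|a(\zeta)\|^2\mu(d\zeta)$. The inequalities of Markov and Jensen give

$$P(\|A_i\|>x)\le\frac4{3x^2}\sup_\zeta E\big(\|a(\zeta)\|^2-x^2/4\big)_+.$$

Since $q>2$, integrating the tail bound proves the lemma. ∎

**Lemma B.2.** *Let $\beta_0=\beta(s-2)/(2s-2)>1$. For $g,g'\in\mathcal E$,*

$$|\operatorname{Cov}(W_t(g),W_{t'}(g'))|\le C(1+|t-t'|)^{-\beta_0}|g|_t|g'|_{t'}.\tag{14}$$

*If (V2) holds, then for $\chi\in\mathcal V$ and $g\in\mathcal E$ with $\|g\|_{\mathcal H}\le1$,*

$$\frac1N\sum_{t\ne t'}|\operatorname{Cov}(W_t(\chi),W_{t'}(g))|+\frac1N\sum_t|EW_t(\chi)\,EW_t(g)|\le CT^{-c}.\tag{15}$$

*Proof.* Let $l=|t-t'|$. For $l<l^*$, (14) follows from (K1) and the Cauchy–Schwarz inequality. For $l\ge l^*$, consider the bilinear form

$$(\varphi,\psi)\mapsto\operatorname{Cov}\big(\varphi(X_{t,T})W_t^a,\psi(X_{t',T})W_{t'}^{a'}\big)$$

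on functions on $S'$, equipped with Lebesgue measure. By (K1) and (K3), its norm on $L^1\times L^1$ is at most $C$. By Davydov's inequality and (K1), its norm on $L^s\times L^s$ is at most $Cl^{-\beta(1-2/s)}$. The Riesz–Thorin theorem with parameter $s/(2s-2)$ bounds its norm on $L^2\times L^2$ by $Cl^{-\beta_0}$. This proves (14).

For (15), note that $\|\chi(t/T,\cdot)\|\le Ch^{-d/2}|\chi|_t1_Q$ for a cube $Q$ of side $2C_1h$. The $L^1$ norms of $\chi(t/T,\cdot)$ and $g(t'/T,\cdot)$ are thus at most $Ch^{d/2}|\chi|_t$ and $C|g|_{t'}$. So all products of means, and all covariances with $l\ge l^*$, are bounded by $Ch^{d/2}|\chi|_t|g|_{t'}$.

For $0<l<l^*$, Hölder's inequality, (V2) and (K1) give

$$E\big[1_Q(X_{t,T})\|g(Z_{t'})\|^2\|W_{t'}\|^2\big]\le C(h^\nu|g|_{t'}^2)^{1-2/s}(|g|_{t'}^2)^{2/s}.$$

By Cauchy–Schwarz, $E|W_t(\chi)W_{t'}(g)|\le Ch^{\nu(1/2-1/s)}|\chi|_t|g|_{t'}$. Every covariance in (15) is therefore at most $C\min\{h^c,l^{-\beta_0}\}|\chi|_t|g|_{t'}$. The sum of these minima over $l$ is bounded by a constant times a positive power of $h$. Now (12) and $h\le T^{-\gamma}$ yield (15). ∎

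**Lemma B.3.** *Assume (C1), (C2) and (V1). Let $\chi$ and $g$ be as in (15), put $\phi=\chi^\top\Xi\Xi^\top g$, and let $\mathcal J$ be the union of the odd blocks. Then*

$$\Big|\frac1N\sum_{t\in\mathcal J}E\phi(Z_t)-h_-^{-D}\int\phi f\Big|\le C(\omega_T^{1/3}+T^{-c}).$$

*Proof.* Tile $\mathbb R^D$ by cubes $R$ of side $h_-$. Let $\|g\|_R$ be the $\mathcal H$-norm with the integrals restricted to the concentric cube of side $3h_-$. Then $\sum_R\|g\|_R^2\le3^D\|g\|_{\mathcal H}^2$.

Let $y\in R$ and $\|y-y'\|_\infty\le\delta h_-$ with $\delta\le1$. The one-dimensional Sobolev inequality, applied in each variable, gives

$$\|g(y)\|\le C\|g\|_R,\qquad\|g(y)-g(y')\|\le C\delta^{1/2}\|g\|_R.$$

The same holds for $\chi$. Let $F$ be the function equal to $F_R=\|\chi\|_R\|g\|_R$ on $R$. It vanishes outside a fixed compact set, and $\sum_RF_R\le C$. For $y,y'$ as above in $[0,1]\times\mathbb R^d$,

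$$|\phi(y)|\le CF(y),\qquad|\phi(y)-\phi(y')|\le C(\delta^{1/2}+h_-^\nu)F(y).\tag{16}$$

Put $Z_t'=(t/T,X_t(t/T))$. Each cube can be visited at no more than $2Th_-$ times $t$. At such a time, $Z_t$ and $Z_t'$ fall in it with probability at most $Ch_-^d$, provided $F_R\neq0$. Hence

$$\sum_tEF(Z_t')\le CN,\qquad\sum_{t\notin\mathcal J}EF(Z_t)\le CNT^{-\epsilon},\qquad\sum_t\sup_xF(t/T,x)\le CTh_-.$$

Adding the even blocks to the average thus costs $CT^{-\epsilon}$. Next replace $Z_t$ by $Z_t'$, distinguishing whether their distance exceeds $\delta h_-$. By (6) and (16), this costs at most

$$C(\delta^{1/2}+h_-^\nu)+Ch_-^{-d}(T\delta h_-)^{-r}=C(\delta^{1/2}+h_-^\nu+\omega_T\delta^{-r}).$$

Choose $\delta=\omega_T^{2/3}$. What remains is the Riemann sum $N^{-1}\sum_t\int(\phi f)(t/T,x)\,dx$. By (C2) and (16) with $\delta=1/(Th_-)$, it is within $CT^{-c}$ of $h_-^{-D}\int\phi f$. ∎

### Proof of Theorem 4.1

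**Removal of large blocks.** Put $\iota_i=1(\|A_i\|>\tau)$ and $\xi_i=A_i-\iota_iA_i+E[\iota_iA_i]$. The $\xi_i$ are centered and $\|\xi_i\|\le2\tau$. Since $(\eta_T/\tau)^q=T^{\gamma/4}$, Lemma B.1 gives

$$\max_i\|A_i\|=O_p(\eta_T),\qquad E[\iota_i\|A_i\|^j]\le C\frac{|J_i|}TT^{\gamma/4}\tau^j\quad(j=0,1,2).\tag{17}$$

Call a block *active* for $\chi$ if it contains some $t$ with $|t/T-u|\le C_1h$. For all other blocks, $\langle\chi,A_i\rangle=0$. The active blocks lie in an interval of length $CTh_+$.

Two blocks of the same parity are separated by at least $L$ time points. The probability that two such blocks within distance $CTh_+$ both have $\iota_i=1$ is therefore at most

$$\sum_i\big(P(\iota_i=1)\,Ch_+T^{\gamma/4}+\alpha(L)\big)\le CT^{-\gamma/2}+n\alpha(L)\to0.$$

Outside this event, each $\chi$ has at most two active blocks with $\iota_i=1$. Moreover, the sum of $E[\iota_i\|A_i\|]$ over the active blocks is $O(T^{-3\gamma/4}\eta_T)$. By (17),

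$$\max_{\chi\in\mathcal V}\Big|\Big\langle\chi,\sum_i(A_i-\xi_i)\Big\rangle\Big|=O_p(\eta_T).\tag{18}$$

**Coupling.** Let $\Sigma^{\rm o}$ and $\Sigma^{\rm e}$ be the sums of $\operatorname{Cov}(\xi_i)$ over odd and even $i$. We have

$$\operatorname{Cov}(A_i)-\operatorname{Cov}(\xi_i)=E[\iota_iA_iA_i^\top]+E[\iota_iA_i]E[\iota_iA_i]^\top\succeq0.\tag{19}$$

By (14), $\operatorname{Var}\langle g,A_i\rangle\le CN^{-1}\sum_{t\in J_i}|g|_t^2$. So (12) gives $\|\Sigma^{\rm o}\|+\|\Sigma^{\rm e}\|\le C$. Also $|\chi|_t^2\le CN/(Th)$, and it vanishes unless $|t/T-u|\le C_1h$. Hence $\langle\chi,\Sigma^{\rm e}\chi\rangle\le CT^{-\epsilon}$.

Divide the $\xi_i$ by a large constant multiple of $1+\eta_T$. They then have norm at most $T^{-\epsilon}$, and both covariance sums have norm at most one. Apply Theorem 3.1 to each parity, with $\lambda$ a large multiple of $\ell$. In view of (13) and (18), we obtain $G^{\rm o}\sim N(0,\Sigma^{\rm o})$ and $G^{\rm e}\sim N(0,\Sigma^{\rm e})$ with

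$$\max_\chi\Big|\Big\langle\chi,\sum_iA_i-G^{\rm o}-G^{\rm e}\Big\rangle\Big|=O_p\big(\eta_T+(1+\eta_T)\ell T^{-\epsilon/2}\big).$$

The joint law of the two Gaussian vectors is irrelevant, because $\max_\chi|\langle\chi,G^{\rm e}\rangle|=O_p(\sqrt\ell\,T^{-\epsilon/2})$. Thus

$$\max_\chi\Big|\Big\langle\chi,\sum_iA_i-G^{\rm o}\Big\rangle\Big|=O_p(\eta_T+T^{-c}).\tag{20}$$

As $\max_\chi|\langle\chi,G^{\rm o}\rangle|=O_p(\sqrt\ell)$, part (i) follows.

**Identification of the field.** Define $\Sigma_0$ on $\mathcal E$ by $\langle g,\Sigma_0g'\rangle=h_-^{-D}\int g^\top\Xi\Xi^\top g'f$. By (15), (V1) and Lemma B.3, for every unit vector $g\in\mathcal E$,

$$\Big|\Big\langle g,\Big(\sum_{i\text{ odd}}\operatorname{Cov}(A_i)-\Sigma_0\Big)\chi\Big\rangle\Big|\le C(\omega_T^{1/3}+T^{-c}).$$

The operator in (19) annihilates $\chi$ unless block $i$ is active. By (17), we conclude that

$$\|(\Sigma^{\rm o}-\Sigma_0)\chi\|\le C(\omega_T^{1/3}+T^{-c}+\eta_T^2T^{-3\gamma/4}).$$

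Lemma A.1 now provides $G_0\sim N(0,\Sigma_0)$ with $\max_\chi|\langle\chi,G^{\rm o}-G_0\rangle|=O_p(\delta_T)$, after decreasing $c$. By the transfer principle, there is a white noise such that

$$\langle g,G_0\rangle=h_-^{-D/2}\int\sqrt{f(y)}\,g(y)^\top\Xi(y)\,\mathbb W(dy),\qquad g\in\mathcal E.$$

For $g=\chi$, this differs from the $a$th coordinate of $\sqrt{f(z)}\,\Xi(z)\mathbb G_h(z)$ by a centered normal variable. Its standard deviation is $O(h^c)$, since $\sqrt f\,\Xi$ is locally Hölder. The maximum of these differences is $O_p(h_+^c\sqrt\ell)$. Together with (20), this proves (ii). ∎

### Proof of Theorem 4.2

**The bias.** Let $\varphi$ vanish outside $[-C_1,C_1]^D$ and have Lipschitz constant at most $C$. Uniformly in $\varphi$ and on $\mathcal I_T$,

$$\frac1{Th^D}\sum_tE\varphi\Big(\frac{Z_t-z}h\Big)=\int\varphi(v)f(z+hv)\,dv+O(T^{-r}h^{-d-r}).\tag{21}$$

Indeed, at most $CTh$ terms are nonzero. By (6), replacing $Z_t$ by $Z_t'$ changes each of them by at most $C(Th)^{-r}$. The result is a Riemann sum of a Lipschitz function with mesh $1/(Th)$, whose error is $O(1/(Th))$.

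Taking $\varphi=\mathbf K$ gives $E\hat f_h=f+O(h+\omega_T)$. Next take $\varphi(v)=\mathbf K(v)(m(z+hv)-m(z))/h$. This shows that the numerator of $b_h$, divided by $Th^D$, equals

$$\int\mathbf K(v)(m(z+hv)-m(z))f(z+hv)\,dv+O(T^{-r}h^{1-d-r}).$$

By Taylor's formula and the symmetry of $K$, the integral is $h^2f(z)B(z)+o(h^2)$. This proves the expansion of $b_h$. In particular, $b_h=O(h)$.

**The stochastic part.** Let $\Psi_h^\varepsilon$ and $\Psi_h^m$ be the standardized averages for $W_t=\varepsilon_{t,T}$ and $W_t=(m(Z_t),1)^\top$. The second array satisfies (K1)–(K3), because $m$ is locally bounded and these conditions hold for $W_t=1$. By the definition of $b_h$,

$$\sqrt{Th^D}(\hat m_h-m-b_h)=\frac{\Psi_h^\varepsilon+(1,-m-b_h)\Psi_h^m}{\hat f_h}.\tag{22}$$

Theorem 4.1(i) and (H) give

$$\sup_{\mathcal I_T}|\hat f_h-f|=O_p\big(h_++\omega_T+(\sqrt\ell+\eta_T)/\sqrt N\big)=o_p(1).\tag{23}$$

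Part (i) follows from (22), (23) and Theorem 4.1(i).

For (ii), note that the second array satisfies (V1) with a matrix $\Xi$ whose columns are $(m,1)^\top$ and zero. Since $(1,-m-b_h)\Xi=(-b_h,0)$, Theorem 4.1(ii) gives, uniformly on $\mathcal I_T$,

$$(1,-m-b_h)\Psi_h^m=O_p(\delta_T+h_+\sqrt\ell).$$

A second application yields a scalar white noise with $\Psi_h^\varepsilon=\sqrt f\,\sigma\mathbb G_h+O_p(\delta_T)$. Insert both bounds in (22). Since $\sup|\mathbb G_h|=O_p(\sqrt\ell)$, (23) shows that replacing $\hat f_h$ by $f$ costs $O_p(\delta_T)$, after decreasing $c$. ∎

### Proof of Corollary 4.1

The field $\mathbb Z(v)=\kappa_0^{-D/2}\mathbb G_h(hv)$ is stationary, and its law does not depend on $h$. Its covariance has compact support and equals $1-\Lambda\|v\|^2/2+o(\|v\|^2)$ near zero. We use the classical limit theorem for such fields (Rosenblatt [17]; Piterbarg [14], Section 14). For a nondegenerate box $R\subset\mathbb R^D$,

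$$P\Big(a_h\Big(\max_{R/h}|\mathbb Z|-c_h(R)\Big)\le y\Big)\to\exp(-2e^{-y}),\tag{24}$$

where $c_h(R)$ is $c_h$ with $|R|$ in place of $|S|$. Without the absolute value, the limit is $\exp(-e^{-y})$.

(i) Condition (5) says that $\eta_T=o(\sqrt\ell)$, so $\delta_T=o(\sqrt\ell)$. On each fixed box, the maxima of both $\mathbb G_h$ and $-\mathbb G_h$ equal $\kappa_0^{D/2}a_h(1+o_p(1))$. Divide $[0,1]\times S$ into finitely many boxes on which $B$ and $V$ are nearly constant. Insert these maxima in (4), using slightly smaller boxes for the lower bound. Letting the mesh tend to zero proves (i).

(ii) Apply Theorems 4.1 and 4.2 on the range $[h/2,2h]$. Both $\delta_T$ and the standardized bias are $o(\ell^{-1/2})$.

To treat $\hat V$, let $H=T^{1/s}\ell$. With probability tending to one, $|\varepsilon_{t,T}|\le H$ whenever $X_{t,T}\in S'$. Apply Theorem 4.1(i) to the three arrays

$$\varepsilon_{t,T}^21(|\varepsilon_{t,T}|\le H)/H,\qquad m(Z_t)\varepsilon_{t,T},\qquad m(Z_t)^2.$$

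On compact sets, each is dominated by a multiple of $|\varepsilon_{t,T}|$ or of $1$. The kernel average of $Y_{t,T}^2$ is therefore uniformly within $O_p(H\sqrt{\ell/N}+H^{2-s})$ of its mean. This is $O_p(T^{-c})$, because $\sqrt N\ge T^{1/q}$ eventually and $q<s$. The mean is $(\sigma^2+m^2)f+O(h^\nu+\omega_T)$. With (23) and Theorem 4.2(i), we get

$$\sup_{I_{\hat h}\times S}|\hat V_{\hat h}/V-1|=O_p(\omega_T+T^{-c})=o_p(1/\ell).$$

Choose deterministic $\pi_T=o(1/\ell)$ with $P(|\hat h/h-1|>\pi_T)\to0$. Since $K$ is Lipschitz, $\mathbb G_{h'}(z)-\mathbb G_h(z)$ has standard deviation $O(\pi_T)$ when $|h'/h-1|\le\pi_T$. Hence $\sup|\mathbb G_{\hat h}-\mathbb G_h|=o_p(\ell^{-1/2})$.

The studentized uniform error thus equals $\kappa_0^{-D/2}\sup_{I_{\hat h}\times S}|\mathbb G_h|+o_p(\ell^{-1/2})$. Moreover, $a_{\hat h}/a_h\to1$ and $a_h(c_{\hat h}-c_h)\to0$ in probability. Apply (24) to $[\delta,1-\delta]\times S$ and to $[0,1]\times S$, and let $\delta\to0$. ∎

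## Appendix C

This Appendix proves Theorem 4.3. By (C4), we can fix $v_0>0$ with $K(v_0)>0$.

### Proof of Theorem 4.3(i)

**Construction.** Put $x_T=\min\{\eta_T,h^{-1/2}\}$ and $L(T)=\lceil(x_T\sqrt N)^{q/(\beta+1)}\rceil$. Then

$$L(T)\to\infty,\qquad L(T)^{\beta+1}\le CT,\qquad L(T)=o(N),\qquad L(T)^{1+\beta/s}\sim x_T\sqrt N.$$

Choose $T_1<T_2<\cdots$ in $\mathcal T$, and write $L_k$ and $h_k$ for the values at $T_k$. We take the sequence so sparse that $L_{k+1}\ge2L_k$ and $\sum_{j>k}(T_k+L_j)/T_j\to0$.

Independently for all $k\ge1$ and all integers $t$, start an *episode* of level $k$ and length $L_k$ at time $t$ with probability $1/T_k$. At every time, also start an episode of level $0$ and length one, and put $h_0=0$. Since $\sum_kL_k/T_k<\infty$, each time is almost surely covered by finitely many episodes. Assign it to the covering episode of highest level, breaking ties by the latest start.

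Give each episode an independent symmetric sign and an independent uniform vector $\Theta\in[0,1)^d$. Let $U_t$ be further independent uniform vectors, and let $a>0$ be a small constant. If $t$ is assigned to an episode of level $k$, set

$$X_t=\Phi^{-1}\big((\Theta+ah_kU_t)\bmod1\big),$$

where the normal quantile function acts coordinatewise. This process is strictly stationary with $N(0,I_d)$ marginals. Take $X_{t,T}=X_t(u)=X_t$ and $m=0$.

Let $H_k=M'L_k^{\beta/s}$ with $M'\ge1$. For $T=T_k$, let $\varepsilon_{t,T}$ be the sign of the episode of $t$, multiplied by $H_k/w_k$ if its level is $k$ and by $1/w_k$ otherwise. The constant $w_k\ge1$ makes the variance one. It tends to one, since $L_kH_k^s/T_k\le C$ and $H_k\to\infty$. For all other $T$, use the sign alone.

**Verification of the assumptions.** For each $t$, the error is centered and independent of $X_t$, and $E|\varepsilon_{t,T}|^s\le C$. This gives (K1) and (V1).

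Delete all episodes starting at times up to zero. The resulting variables at times $t\ge l\geq1$ are independent of the original variables at times $t\le0$. They all agree with the original ones except with probability at most

$$\sum_{k:L_k>l}L_k/T_k\le C\sum_{k:L_k>l}L_k^{-\beta}\le Cl^{-\beta}.$$

This gives (K2).

For (K3), condition on the starting times of all episodes, which determine the $|\varepsilon_{t,T}|$. Regressors in different episodes are then independent, and $E|\varepsilon_{t,T}\varepsilon_{t+l,T}|\le1$. Two regressors in the same episode of level $k$ have joint density at most $C(ah_k)^{-d}$. The total contribution of this case to the constant in (K3) is at most

$$C\sum_k\frac{L_kH_k^2}{T_kh_k^d}\le C\sum_k\frac{x_{T_k}^2h_k}{L_k}\le C\sum_k\frac1{L_k}<\infty.$$

So (K3) holds with $l^*=1$ for both arrays, and (V2) is void.

**The lower bound.** Let $T=T_k$, and consider the event that

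- exactly one episode of level at least $k$ meets $\{1,\dots,T\}$;
- this episode has level $k$ and starts at some $t_0\in[T/3,T/2]$;
- its point $x_0=\Phi^{-1}(\Theta)$ lies in a fixed closed ball inside the interior of $S$.

The probability of this event is bounded away from zero. On it, put $z_0=(t_0/T,x_0)+h(v_0,\dots,v_0)$. If $a$ is small and $k$ is large, then $z_0\in I_h\times S$ and $K_t(z_0,h)\ge K(v_0)^D/2$ throughout the episode.

Given all starting times and this $\Theta$, the regressors outside the episode still have standard normal marginals. Since $L_k=o(N)$, Markov's inequality gives $|\hat f_h(z_0)|\le C$ with conditional probability at least $1/2$.

The sign of the episode is independent of all regressors and all other signs. For at least one of its two values,

$$\Big|\sum_tK_t(z_0,h)\varepsilon_{t,T}\Big|\ge cL_kH_k\ge cM'x_T\sqrt N.$$

Thus $\sqrt N|\hat m_h(z_0)|\ge cM'x_T$ with probability bounded away from zero, where $c$ does not depend on $M'$. Choose $M'\ge M/c$. ∎

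### Proof of Theorem 4.3(ii)

Let the $X_t(u)=X_t$ be i.i.d. $N(0,I_d)$, let the errors be independent standard normal, and put $m(u,x)=x^1$. Fix $x_0\in S$. Choose a small cube $Q$ around $(v_0,\dots,v_0)\in\mathbb R^d$ on which $v^1\prod_{j=1}^dK(v^j)\ge c$.

If $X_t\in x_0+hQ$, set $X_{t,T}=X_t+3C_1he_1$ with probability $\omega_T$, independently of everything else. Otherwise set $X_{t,T}=X_t$. The observations are independent with bounded densities. Since $r=\rho$,

$$E(T\|X_{t,T}-X_t\|)^\rho\le C(Th)^\rho h^d\omega_T=C.$$

So all assumptions hold.

Take $z=(1/2,x_0)$. Without the shifts, the numerator of $b_h(z)$ is $O(Nh^2)$ by the symmetry of $K$. Every shifted point leaves the support of the kernel, and $\sum_tK((1/2-t/T)/h)\sim Th$. The shifts therefore lower the numerator by at least $cNh\omega_T$. By (21), the denominator is asymptotic to $Nf(z)$. Hence $|b_h(z)|\ge ch\omega_T-Ch^2$. ∎
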